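# A Dimension-Free Overfitting Bound for Sampled Trust-Region Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive sample size trust-region method of Mohr and Stein computes a step from the gradient and Hessian of a sample and tests it on the same sample. We ask how much of the observed improvement is real. For a sample of size $s$ and every step of length at most $\Delta$ in the $K$-th Krylov subspace, we prove that the sampled and true improvements differ by $\widetilde O(\sigma\Delta\sqrt{K^3/s})$ with high probability. Here $\sigma$ bounds the deviation of the individual gradients from their mean. The bound does not depend on the dimension, the number of data points or the curvature, and its exponent 3 is optimal. Consequently, the method keeps a sample size independent of the dimension and the number of data points until it meets an approximately stationary point. For the truncated conjugate gradient step in particular, we show that the correct exponent lies between 2 and 3.

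## 1 Introduction

Second-order methods for large finite sums often build a quadratic model from a sample and apply a few conjugate gradient (CG) iterations to it. The ASTR method of Mohr and Stein (2019) also uses that sample to accept the step and update the trust-region radius. The radius can therefore grow as long as the *sampled* function agrees with its model. After several steps, ASTR compares the improvement on the full objective with the improvement seen on the samples, and enlarges the sample if the ratio is small. Mohr and Stein prove that this eventually leads to the full batch.

Their theorem does not say when a small sample passes the test. A step fitted to a sample tends to look better on that sample than on the full objective. For short steps, Taylor's theorem controls the difference. For long steps, the available bounds need a sample size proportional to the dimension. This suggests the following question.

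> How large must a sample be for the improvement of a step computed with $K$ CG iterations on that sample to be real?

We show that $K^3$ takes the place of the dimension. With high probability, all steps of length at most $\Delta$ in the $K$-th Krylov subspace overstate their improvement by at most $\widetilde O(\sigma\Delta\sqrt{K^3/s})$, where $\widetilde O$ hides logarithmic factors. Neither convexity nor any accuracy of the sampled Hessian is needed. A matching example shows that the rate is optimal up to logarithms.

The rate has two sources. The Krylov basis vectors are polynomials of degree at most $K$ in the indicator vector of the sample, which costs a factor $K$. The solver then chooses $K$ real coefficients after seeing the sample, which costs another factor $\sqrt K$. The basis can be arbitrarily ill-conditioned, so these coefficients cannot simply be discretized. We treat them as additional variables and count dimensions of polynomial spaces.

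Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the upper bound and its consequence for ASTR, and Section 5 applies them to truncated CG. The lower bounds follow in Section 6 and open questions in Section 7.

## 2 Related Literature

Overfitting of CG to a mini-batch is familiar in Hessian-free training (Martens and Sutskever, 2012). Tatzel et al. (2025) document it and explain the bias of sampled slopes and curvatures. Existing guarantees that bear on our question fall into three groups.

The first group works with accuracy conditions on sampled values and derivatives (e.g., Chen et al., 2018; Bollapragada et al., 2019; Yao et al., 2023), or checks the step on a second sample (Krejić et al., 2024). If the gradients are $L$-Lipschitz, Taylor's theorem bounds our quantity by $\widetilde O(\sigma\Delta/\sqrt s)+L\Delta^2$. This is no better than the trivial bound $\sigma\Delta$ once $\Delta\ge\sigma/L$.

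The second group uses uniform convergence over the trust region. In dimension $N$ it gives $\widetilde O(\sigma\Delta\sqrt{N/s})$, and the dependence on $N$ is unavoidable even for convex functions (Shalev-Shwartz et al., 2009; Feldman, 2016).

The third group assumes that exchanging one data point barely changes the output (Feldman and Vondrák, 2019; Bousquet et al., 2020) or the set it is chosen from (Foster et al., 2019). Krylov subspaces lack this uniform stability: one exchange can turn a small gradient by a right angle. To our knowledge, no nontrivial bound independent of both dimension and curvature was known for Krylov steps.

The closest result in technique is the asymptotic Gotsman–Linial theorem of OpenAI (2026), which bounds the average sensitivity of a degree-$K$ polynomial threshold function of $m$ bits by $8K\sqrt m$. Through random hyperplanes, it shows that the direction of one fixed polynomial moves by $O(K/\sqrt m)$ on average when a bit is flipped. It does not cover coefficients that depend on the sample, and Section 6 shows that the rate $K/\sqrt s$ fails for them. We borrow from its proof the idea of studying commutators on weighted polynomial spaces.

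We also use the reweighting lemma of Cohen et al. (2015), a rank inequality of Keevash and Sudakov (2005), random bucketing as in Diakonikolas et al. (2014), and reverse hypercontractivity (Mossel et al., 2013). Our summation over block sizes is inspired by the stability arguments of the third group.

## 3 The ASTR-Algorithm with Krylov Steps

We minimize $F=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^N$, where the $f_i$ are twice continuously differentiable. Write $F_S=\frac1{|S|}\sum_{i\in S}f_i$. Vector norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Outer and Inner Iterations

Outer iteration $\nu$ starts at $x^{\nu,0}=x^\nu$ and performs $R^\nu$ inner iterations. At $x=x^{\nu,k}$, it draws a sample $S$ of size $s^\nu$ and a nonempty subsample $S_H\subseteq S$, and sets
$$
g=\nabla F_S(x),\qquad A=D^2F_{S_H}(x),\qquad \operatorname{pred}(d)=-\langle g,d\rangle-\tfrac12 d^\top Ad .
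$$
If $\|g\|<\varepsilon$, no step is taken and $b^{\nu,k}=0$. Otherwise, trial steps $d$ are computed in geometrically shrinking trust regions until
$$
b^{\nu,k}:=F_S(x)-F_S(x+d)\ \ge\ \eta_1\operatorname{pred}(d), \tag{3.1}
$$
and then $x^{\nu,k+1}=x+d$. The radius starts at $\delta^0$ and grows by at most a factor $\gamma_2>1$ per inner iteration.

At the end of the outer iteration, the method computes
$$
a^\nu=F(x^\nu)-F(x^{\nu,R^\nu}),\qquad b^\nu=\frac1{R^\nu}\sum_k b^{\nu,k},\qquad \tau^\nu=\frac{a^\nu}{b^\nu},
$$
with $\tau^\nu=0$ if $b^\nu=0$. It keeps the last inner iterate if $a^\nu\ge0$. The sample size is increased only if $\tau^\nu<\theta$, in which case it becomes $\min(\lceil\omega s^\nu\rceil,n)$. We take $\eta_1,\theta\in(0,1)$, $\omega>1$ and $\varepsilon>0$.

### 3.2 Krylov Steps

With at most $K$ iterations, both truncated CG (Steihaug, 1983) and the Lanczos method of Gould et al. (1999) return a step in
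$$
\mathcal K_K=\operatorname{span}\{g,Ag,\dots,A^{K-1}g\}.
$$
We study the *excess improvement*
$$
e_S(d)=\big[F_S(x)-F_S(x+d)\big]-\big[F(x)-F(x+d)\big].
$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption A1.** There is a $\sigma>0$ such that $\|\nabla f_i(y)-\nabla F(y)\|\le\sigma$ for all $i$ and $y$.

The logistic regression and nonlinear least-squares problems of Mohr and Stein satisfy A1 with $\sigma$ equal to twice the largest norm of a feature vector.

**Assumption A2.** Given the past, $S$ is a uniformly random subset of prescribed size, and $S_H$ is a uniformly random subset of $S$ of prescribed size.

The main bound needs only A1 and A2. Its application to ASTR uses two more assumptions.

**Assumption A3.** The gradients $\nabla f_i$ are $L$-Lipschitz for some $L>0$.

**Assumption A4.** There is a $\zeta\in(0,1]$ such that every trial step is a nonzero element of $\mathcal K_K$ with $\operatorname{pred}(d)\ge\zeta\|g\|\|d\|$.

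Section 5 verifies A4 for truncated CG. Under A3 and A4, every trial step of length at most $(1-\eta_1)\zeta\varepsilon/L$ satisfies (3.1), so each inner iteration terminates.

### 4.2 Theoretical Results

For integers $K,r\ge1$, we say that a map $d$ from $\{\pm1\}^m$ to the unit ball of $\mathbb R^N$ has *type $(K,r)$* if
$$
d(z)=\sum_{a=1}^r c_a(z)\,p_a(z),
$$
where the $p_a$ are vector-valued polynomials of degree at most $K$ and the $c_a$ are **arbitrary** real functions.

We start with two theorems on such maps, both proved in the appendix. The first says that such a map cannot separate all nearby points of a large set. Put $C_1=10^6$.

**Theorem 4.1.** *Let $d$ have type $(K,r)$ on $\{\pm1\}^q$, and let $r\log(q+1)\le t\le q/C_1$. Every set $E\subseteq\{\pm1\}^q$ with $|E|\ge e^{-t}2^q$ contains distinct points $y,y'$ at Hamming distance at most $C_1t$ such that*
$$
\|d(y)-d(y')\|\le C_1K\sqrt{t/q}.
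$$

The second turns this weak form of stability into a concentration inequality.

**Theorem 4.2.** *Let $d$ have type $(K,r)$ on $\{\pm1\}^m$, and let $\varphi_1,\dots,\varphi_m$ be 1-Lipschitz functions with $\varphi_i(0)=0$. For uniform $z$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$
\frac1m\sum_{i=1}^m z_i\varphi_i(d(z))\le CK\sqrt{\frac{r+u}{m}}\,\log^{5/2}(em).
$$

We can now prove the main result.

**Theorem 4.3.** *Suppose A1 and A2 hold. Fix $x$, a sample size $s$, a radius $\Delta>0$ and $u\ge1$. With probability at least $1-e^{-u}$,*
$$
\sup_{d\in\mathcal K_K,\ \|d\|\le\Delta}|e_S(d)|\le\Delta\,\Psi(s,u),\qquad
\Psi(s,u):=C\sigma K\sqrt{\frac{K+u}{s}}\,\log^{5/2}(es).
$$

**Proof.** Put $h_i=e_{\{i\}}$, so that $e_S$ is the average of the $h_i$ over $S$. We use only two facts:

- The $h_i$ are $\sigma$-Lipschitz, vanish at $0$ and sum to zero.
- The vector $g$ and the matrix $A$ are averages, over $S$ and $S_H$, of fixed vectors and matrices.

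The case $s=n$ is trivial. Otherwise let $m=\min(s,n-s)$ and $u'=u+2$. For each pair $(S,S_H)$, fix a maximizer $d^*$ of $e_S$ on $\{d\in\mathcal K_K:\|d\|\le\Delta\}$.

Generate $S$ and $S_H$ as initial segments of a uniform permutation $\pi$. Independently, draw positions $\alpha_1,\dots,\alpha_m$ from $\{1,\dots,s\}$ and $\beta_1,\dots,\beta_m$ from $\{s+1,\dots,n\}$, uniformly without replacement. Let
$$
D(\pi)=\frac1m\sum_{i=1}^m\big(h_{\pi(\alpha_i)}-h_{\pi(\beta_i)}\big)\big(d^*(\pi)\big).
$$
Given $\pi$, its mean is $e_S(d^*)-e_{S^c}(d^*)=\frac n{n-s}e_S(d^*)$. Hoeffding's inequality for sampling without replacement gives
$$
\frac n{n-s}\,e_S(d^*)\le D(\pi)+2\sigma\Delta\sqrt{2u'/m} \tag{4.1}
$$
except with probability $2e^{-u'}$.

For $z\in\{\pm1\}^m$, obtain $\pi_z$ from $\pi$ by exchanging the entries at $\alpha_i$ and $\beta_i$ whenever $z_i=-1$. Then $D(\pi_z)$ has the same distribution as $D(\pi)$. Fix $\pi$ and the positions. The gradient and the matrix belonging to $\pi_z$ are affine in $z$, so $A^jg$ has degree at most $j+1$. Thus $d(z)=d^*(\pi_z)/\Delta$ has type $(K,K)$. Moreover,
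$$
D(\pi_z)=\frac{2\sigma\Delta}{m}\sum_i z_i\varphi_i(d(z)),\qquad
\varphi_i(v)=\frac{(h_{\pi(\alpha_i)}-h_{\pi(\beta_i)})(\Delta v)}{2\sigma\Delta}.
$$
Apply Theorem 4.2 with $u'$, insert the result into (4.1), and use $\frac{n-s}{n\sqrt m}\le\frac1{\sqrt s}$. This gives $e_S(d^*)\le\Delta\Psi(s,u)$ except with probability $3e^{-u'}\le e^{-u}/2$. The same argument applies to $-h_i$. $\square$

The next theorem shows that ASTR does not enlarge its sample prematurely. Fix a tolerance $\bar\varepsilon\ge\varepsilon$, a number $J$ of inner iterations and a failure probability $p\in(0,1)$. Put
$$
\varepsilon_1=\tfrac12(1-\theta)\eta_1\zeta\bar\varepsilon,\qquad
M=\big\lceil\log_2(2+L\delta^0\gamma_2^J/\varepsilon_1)\big\rceil,\qquad
u=1+\log\frac{J(M+1)}p .
$$
Let $s^*$ be the least positive integer such that $\Psi(s,u)\le\varepsilon_1$ for all $s\ge s^*$. For fixed $\theta,\eta_1,\gamma_2$,
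$$
s^*=\widetilde O\Big(1+\frac{K^3\sigma^2}{\zeta^2\bar\varepsilon^2}\Big).
$$
This number does not depend on $n$ or $N$. It depends on $J$ and $p$ only logarithmically, and on $L\delta^0$ only doubly logarithmically.

**Theorem 4.4.** *Suppose A1–A4 hold. With probability at least $1-p$, every outer iteration with $s^*\le s^\nu<n$ that ends within the first $J$ inner iterations satisfies*
$$
\tau^\nu\ge\theta R^\nu\qquad\text{or}\qquad\min_k\|\nabla F(x^{\nu,k})\|\le2\bar\varepsilon .
$$
*In particular, during these $J$ inner iterations the sample size is at most $\max(s^0,\lceil\omega s^*\rceil)$ until an iterate with $\|\nabla F\|\le2\bar\varepsilon$ has appeared.*

**Proof.** In each inner iteration with sample size at least $s^*$, condition on the past and apply Theorem 4.3 to the radii $2^j\varepsilon_1/L$ for $j=1,\dots,M$. Its proof also applies with $K=1$ to the vectors $\nabla f_i(x)-\nabla F(x)$ and the linear functions they define. This yields $\|g-\nabla F(x)\|\le\varepsilon_1$. All these bounds hold together with probability at least $1-p$.

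On this event, every accepted step satisfies $|e_S(d)|\le2\varepsilon_1\|d\|$. If $\|d\|\ge\varepsilon_1/L$, this holds because $\|d\|\le\delta^0\gamma_2^J$, so one of the radii lies in $[\|d\|,2\|d\|]$. For shorter steps, A3 gives $|e_S(d)|\le\varepsilon_1\|d\|+L\|d\|^2\le2\varepsilon_1\|d\|$.

Suppose that $\|\nabla F(x^{\nu,k})\|>2\bar\varepsilon$ for all $k$. Then $\|g\|\ge\bar\varepsilon$, so every inner iteration takes a step. By (3.1) and A4, $b^{\nu,k}\ge\eta_1\zeta\bar\varepsilon\|d\|>0$. Hence $e_S(d)\le(1-\theta)b^{\nu,k}$, and the step decreases $F$ by at least $\theta b^{\nu,k}$. Summing over $k$ gives $a^\nu\ge\theta R^\nu b^\nu$. $\square$

## 5 Practical Considerations

### 5.1 The Truncated CG Method

Starting from $y_0=0$ and $r_0=g$, CG computes
$$
p_j=-\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2},\quad t_j=\frac{\|r_j\|^2}{p_j^\top Ap_j},\quad y_{j+1}=y_j+t_jp_j,\quad r_{j+1}=r_j+t_jAp_j . \tag{5.1}
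$$
The truncated method stops after $K$ iterations or when $\|r_j\|<\zeta_0\|g\|$, where $\zeta_0\in(0,1)$. If $p_j^\top Ap_j\le0$ or $y_{j+1}$ would leave the trust region, it follows $p_j$ from $y_j$ to the boundary and stops.

The residuals are orthogonal. At $y_j$, the model therefore decreases along $p_j$ at the rate
$$
\frac{\|r_j\|^2}{\|p_j\|}=\Big(\sum_{i\le j}\|r_i\|^{-2}\Big)^{-1/2}\ge\frac{\zeta_0\|g\|}{\sqrt K} \tag{5.2}
$$
per unit length. The method never passes the minimizer on this line, so the average rate on each segment is at least half of (5.2). The whole path has length at least $\|d\|$. Thus A4 holds with $\zeta=\zeta_0/(2\sqrt K)$, and the method as implemented by Mohr and Stein has
$$
s^*=\widetilde O\big(1+K^4\sigma^2/(\zeta_0\bar\varepsilon)^2\big).
$$
One can instead stop as soon as the middle expression in (5.2) falls below $\zeta_0\|g\|$. Then $\zeta=\zeta_0/2$, and $K^4$ improves to $K^3$.

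### 5.2 Other Curvature Information

The proof of Theorem 4.3 never uses that $A$ is a Hessian, or even symmetric. It therefore covers Gauss–Newton matrices, damping, and any preconditioner fixed before the sample is drawn. The Hessian subsample may consist of a single point. Since the bound is uniform over $\mathcal K_K$, it also covers backtracking along the CG path and minimizing $F_S$ itself over the subspace.

## 6 Worst-Case Examples

In this section $x=0$, $\Delta=1$ and $S_H=S$.

**Theorem 6.1.** *Let $\sigma>0$, $n\ge2s$ and $K\ge C\log n$. Each of the following holds for some problem satisfying A1 and A3.*

*(a) For some $\alpha\ge c\min\big(1,K^{3/2}/(\sqrt s\log n)\big)$, all gradients $\nabla f_i(0)$ coincide and have norm $\sigma\alpha/12$. For at least half of the samples, $\mathcal K_K$ contains a step $d$ that passes (3.1) and satisfies*
$$
\|d\|\le1,\qquad\operatorname{pred}(d)\ge\|g\|/8,\qquad e_S(d)\ge\sigma\alpha/6,\qquad F(d)>F(0).
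$$

*(b) For at least half of the samples, the step $d$ of truncated CG satisfies*
$$
e_S(d)\ge c\,\sigma\min\big(1,K/\sqrt{s\log n}\big).
$$

Part (a) shows that Theorem 4.3 is sharp up to logarithms. It does the same for $s^*$ when $\zeta=1/8$. Indeed, with $R^\nu=1$ and a sample of size of order $K^3\sigma^2/(\|\nabla F\|^2\log^2n)$, the ratio $\tau^\nu$ can be negative with probability $1/2$, although the sampled gradient is exact.

The constructions assign well-separated steps to different samples and then modify the functions near these steps. Tailoring functions to separated points is familiar from lower bounds such as Feldman (2016). The interpolation of parity on a short window goes back at least to Aspnes et al. (1994).

### 6.1 Two Common Ingredients

**Parities that distinguish samples.** Put $w=\lfloor(K-1)/4\rfloor$, and take $C$ so large that $w\ge200\log n$. Let $Q=100n^2$ and
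$$
\varrho=\min\Big(\frac12,\frac{w^2}{200\,s\log n}\Big)\ge\frac1n .
$$
Let $\mathcal W$ consist of the $2w+1$ consecutive integers centered at $\lfloor s\varrho\rfloor$. We claim that there are sets $T_1,\dots,T_Q\subseteq\{1,\dots,n\}$ with the following properties, where $X_a(S)=|S\cap T_a|$.

1. At least half of the samples are *typical*, meaning that $X_a(S)\in\mathcal W$ for all $a$.
2. For $S\ne S'$, the parities of $X_a(S)$ and $X_a(S')$ differ for at least $\frac Q5\min(1,\varrho|S\triangle S'|)$ indices $a$.

To see this, put each element into each $T_a$ independently with probability $\varrho$. Bernstein's inequality gives $\Pr(X_a(S)\notin\mathcal W)\le2n^{-20}\le1/(10Q)$. By Markov's inequality, property 1 fails with probability at most $1/5$.

A nonempty set $D$ meets $T_a$ in an odd number of points with probability $\frac12(1-(1-2\varrho)^{|D|})\ge\frac25\min(1,\varrho|D|)$. By Chernoff's bound and a union bound over $D$, property 2 fails with probability at most $2^ne^{-5n}$. This proves the claim.

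**From separated steps to functions.** Suppose we are given a vector $g$, symmetric matrices $A_1,\dots,A_n$, and a point $d_S$ for each typical $S$. Suppose that $\frac14\le\|d_S\|\le1$ and that the points have mutual distances at least $\alpha$, where $0<\alpha\le\frac14$.

Choose a smooth $\psi$ that equals 1 near $0$, vanishes for $\|y\|\ge\frac12$ and satisfies $\|\nabla\psi\|\le3$. For small $\eta>0$, define
$$
f_i(y)=\langle g,y\rangle+\tfrac12\psi(y/\eta)\,y^\top A_iy+\frac{\sigma\alpha}3\sum_{S\text{ typical},\ i\notin S}\psi\Big(\frac{y-d_S}\alpha\Big).
$$
The supports of the $\psi$-terms have disjoint interiors, and the gradient of the middle term is $O(\eta)$. Hence A1 and A3 hold. We have $f_i(0)=0$, $\nabla f_i(0)=g$ and $D^2f_i(0)=A_i$. For typical $S$,
$$
F_S(d_S)=\langle g,d_S\rangle,\qquad e_S(d_S)=F(d_S)-F_S(d_S)=\Big(1-\frac sn\Big)\frac{\sigma\alpha}3\ge\frac{\sigma\alpha}6. \tag{6.1}
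$$

### 6.2 General Krylov Steps

**Proof of Theorem 6.1(a).** Let $r=2w$ and $l=\lfloor r/(8\log(n+1))\rfloor$. A greedy choice gives at least $e^{r/8}$ vectors in $\{\pm1\}^r$ with mutual Hamming distances at least $r/4$. For each $S$, at most $(n+1)^l\le e^{r/8}$ samples $S'$, including $S$, satisfy $|S\triangle S'|\le l$. We can therefore assign one of the vectors, $\chi(S)$, to each sample so that $\chi(S)\ne\chi(S')$ whenever $0<|S\triangle S'|\le l$.

Let $v\in\mathbb R^{Q+r}$ be the unit vector whose first $Q$ entries are $(2Q)^{-1/2}$ and whose other entries are $(2r)^{-1/2}$. Define
$$
(d_S)_a=-\frac{2+(-1)^{X_a(S)}}4\,v_a\quad(a\le Q),\qquad
(d_S)_{Q+j}=-\frac{2+\chi_j(S)}4\,v_{Q+j}\quad(j\le r).
$$
Then $\frac14\le\|d_S\|\le\frac34$. If $\chi(S)\ne\chi(S')$, we have $\|d_S-d_{S'}\|^2\ge\frac1{32}$. If $\chi(S)=\chi(S')$ and $S\ne S'$, property 2 gives
$$
\|d_S-d_{S'}\|^2\ge\alpha^2:=\tfrac1{40}\min(1,\varrho(l+1))\ge c\min\Big(1,\frac{K^3}{s\log^2n}\Big).
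$$
Now set
$$
g=\frac{\sigma\alpha}{12}v,\qquad
A_i=\frac{\|g\|}{4(r+1)}\operatorname{diag}\big(\mathbf 1_{i\in T_1},\dots,\mathbf 1_{i\in T_Q},2,3,\dots,r+1\big).
$$
For typical $S$, the diagonal matrix $A$ has at most $2w+1+r\le K$ distinct entries, and $(d_S)_a/g_a$ is a function of $A_{aa}$. Polynomial interpolation shows that $d_S\in\mathcal K_K$.

Since $0\preceq A\preceq\frac14\|g\|I$ and $-\langle g,d_S\rangle\ge\frac14\|g\|$, equation (6.1) gives
$$
F_S(0)-F_S(d_S)\ge\operatorname{pred}(d_S)\ge\tfrac18\|g\|.
$$
It also gives $F(d_S)\ge-\|g\|+\sigma\alpha/6>0$. $\square$

### 6.3 The Truncated CG Step

**Proof of Theorem 6.1(b).** Let $q=2w$, and let $P$ be the polynomial of degree at most $q$ with $P(j)=(-1)^j$ on $\mathcal W$. It has a root between any two consecutive points of $\mathcal W$. Hence $P(X)=\prod_{l=1}^q c_l(X-\vartheta_l)$ with no $\vartheta_l$ in $\mathcal W$. Choose the constants $c_l$ so that the product of the first $l$ factors has modulus at least $q$ on $\mathcal W$ for $1\le l<q$. Put
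$$
B_l=c_l\operatorname{diag}\big(X_a(S)-\vartheta_l\big)_{a\le Q}.
$$

We work in $q+1$ blocks $\mathbb R^Q$, numbered $0,\dots,q$. Let $g$ equal $v=Q^{-1/2}(1,\dots,1)$ in block 0 and vanish elsewhere. For a large parameter $H$, let $A$ be the symmetric block tridiagonal matrix with
$$
A_{ll}=H^{l+1}I,\quad A_{l+1,l}=H^{l+1}B_{l+1}\quad(l<q),\qquad A_{qq}=-H^{q+1}I .
$$
This is an average of fixed matrices $A_i$ over $S$, because $X_a(S)$ is the average of $s\mathbf 1_{i\in T_a}$.

Fix a typical $S$. Let $\bar r_l$ equal $(-1)^lB_l\cdots B_1v$ in block $l$ and vanish elsewhere. We show by induction that $r_l\to\bar r_l$ in (5.1) as $H\to\infty$. Suppose this holds up to some $l<q$. Then $p_l$ is supported in blocks $0,\dots,l$ and converges, and its block $l$ tends to $-\bar r_l$. Consequently,
$$
H^{-l-1}Ap_l\to\bar r_{l+1}-\bar r_l,\qquad H^{-l-1}p_l^\top Ap_l\to\|\bar r_l\|^2 .
$$
Thus $H^{l+1}t_l\to1$, $y_{l+1}\to0$ and $r_{l+1}\to\bar r_{l+1}$.

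We have $\|\bar r_0\|=\|\bar r_q\|=1$, and $\|\bar r_l\|\ge q$ for $0<l<q$. For large $H$, the method therefore does not stop early. Since $H^{-q-1}p_q^\top Ap_q\to-1$, it moves to the boundary in iteration $q+1\le K$. Its output $d_S$ tends to $\bar p/\|\bar p\|$, where
$$
\bar p=-\sum_{l=0}^q\frac{\bar r_l}{\|\bar r_l\|^2},\qquad\|\bar p\|^2\le3 .
$$
The last block of $\bar p$ has entries $-(-1)^{X_a(S)}/\sqrt Q$. By property 2, the limits for distinct typical samples have squared distance at least $4\varrho/15$. There are finitely many samples, so for large $H$ the steps have mutual distances at least $\alpha=\sqrt\varrho/4$. Now (6.1) proves the claim. $\square$

## 7 Final Remarks

Up to logarithms, the worst-case excess improvement over the $K$-th Krylov subspace is $\sigma\Delta\min(1,\sqrt{K^3/s})$. Capping the number of CG iterations thus limits overfitting as well as cost. A cap below $s^{1/3}$ by a suitable logarithmic factor makes the excess small relative to $\sigma\Delta$ on every problem satisfying A1. With a cap of order $\sqrt{s\log n}+\log n$, truncated CG can already attain the trivial bound up to a constant.

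For truncated CG itself, we have not determined whether the required sample size grows like $K^2$, like $K^3$, or at an intermediate rate. Our constants are also far too large to prescribe sample sizes in practice. Finally, it would be useful to replace the uniform bound in A1 by a moment condition.

## A Proofs of Theorem 4.1 and Theorem 4.2

### A.1 Proof of Theorem 4.1

We use Lemma 1 of Cohen et al. (2015) with coherence bound $1/2$, in the following form.

> If $E$ is finite and $V\subseteq\mathbb R^E$ is a subspace of dimension $h$, there is a function $w:E\to[0,1]$, different from 1 at no more than $2h$ points, such that the orthogonal projection onto $wV=\{wf:f\in V\}$ has all diagonal entries at most $1/2$.

The plan is to show that separated points would force the dimensions of polynomial spaces to fall too quickly as the degree is lowered.

**Step 1: a projection inequality.** Let $U\subseteq V\subseteq\mathbb R^E$ be subspaces of dimensions $h'\le h$, and let $\Pi$ be the orthogonal projection onto $V$. Let $v$ map $E$ into a Euclidean unit ball, and suppose that multiplication by each coordinate of $v$ maps $U$ into $V$. We claim that for every $\eta>0$,
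$$
\sum_{y,y':\ \|v(y)-v(y')\|>\eta}\Pi_{yy'}^2\le\frac{3(h-h')}\eta. \tag{A.1}
$$

Let $\gamma$ be a standard Gaussian vector, $\Gamma=\operatorname{diag}(\langle\gamma,v(y)\rangle)_{y\in E}$ and $Y=(I-\Pi)\Gamma\Pi$. Since $\Gamma U\subseteq V$, we have $Y=(I-\Pi)\Gamma\Pi'$, where $\Pi'$ projects onto $V\cap U^\perp$. Hence $Y$ has rank at most $h-h'$, and
$$
\mathbb E\|Y\|_F^2\le\mathbb E\operatorname{tr}(\Pi'\Gamma^2)\le h-h'.
$$
By the Cauchy–Schwarz inequality, the nuclear norm satisfies $\mathbb E\|Y\|_*\le h-h'$.

Put $Z=e^{\mathrm i\Gamma/\eta}\Pi e^{-\mathrm i\Gamma/\eta}-\Pi$. Since $\Gamma\Pi-\Pi\Gamma=Y-Y^\top$,
$$
Z=\mathrm i\int_0^{1/\eta}e^{\mathrm i\lambda\Gamma}(Y-Y^\top)e^{-\mathrm i\lambda\Gamma}\,d\lambda ,
$$
so $\|Z\|_*\le2\|Y\|_*/\eta$. As a difference of orthogonal projections, $Z$ has operator norm at most 1. Thus $\|Z\|_F^2\le\|Z\|_*$, and
$$
\sum_{y,y'}2\Pi_{yy'}^2\Big(1-e^{-\|v(y)-v(y')\|^2/(2\eta^2)}\Big)=\mathbb E\|Z\|_F^2\le\frac{2(h-h')}\eta .
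$$
Because $1-e^{-1/2}>1/3$, this proves (A.1).

**Step 2: dimensions.** For $E'\subseteq E$, let $V_j(E')$ be the space of functions on $E'$ given by polynomials of total degree at most $j$ in $y_1,\dots,y_q,c_1(y),\dots,c_r(y)$. Let $h(j,E')$ be its dimension, and put $P_j=2^{-q}\sum_{i\le j}\binom qi$. For $0\le j\le q$,
$$
P_j|E'|\le h(j,E')\le e^t2^qP_j. \tag{A.2}
$$
The upper bound counts monomials, using $y_i^2=1$ and $(q+1)^r\le e^t$.

For the lower bound, take the orthogonal projection onto the polynomials of degree at most $j$ in $y$ on the full cube. Its diagonal is constant and equal to $P_j$. Its principal submatrix on $E'$ has eigenvalues in $[0,1]$ and rank at most $h(j,E')$, so this rank is at least the trace $P_j|E'|$.

**Step 3: lowering the degree.** Put $\kappa=1300\sqrt{t/q}$, and suppose that the theorem fails. Then any distinct $y,y'\in E$ satisfy
$$
\|y-y'\|/\sqrt q>\kappa\qquad\text{or}\qquad\|d(y)-d(y')\|>2K\kappa. \tag{A.3}
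$$
Given $j\ge0$ and $E'$ with $|E'|>2h(j,E')$, apply the reweighting lemma to $V_j(E')$, and let $E''$ be the support of $w$. At most $2h(j,E')$ points are removed. The projection $\Pi$ onto $wV_j(E'')$ has rank $h=h(j,E'')\ge1$, and
$$
\sum_{y\ne y'}\Pi_{yy'}^2=\sum_y\Pi_{yy}(1-\Pi_{yy})\ge h/2 .
$$
The pairs satisfying one of the two alternatives in (A.3) therefore contribute at least $h/4$.

For the first alternative, take $v(y)=y/\sqrt q$ and $a=1$. For the second, take $v=d$ and $a=2K$. In either case $a\kappa<2$, since the alternative holds for some pair. The coordinates of $v$ have degree at most $a$ in $(y,c)$. Applying (A.1) with $U=wV_{j-a}(E'')$ and $\eta=a\kappa$ gives
$$
h(j-a,E'')\le(1-a\kappa/12)\,h\le e^{-a\kappa/12}\,h(j,E'). \tag{A.4}
$$

**Step 4: iteration.** Note that $t\ge1$ and $q\ge10^6t$. Start with $E$ and $j_0=\lfloor q/2-2\sqrt{tq}\rfloor$, and repeat Step 3 until the degree has dropped by at least $\sqrt{tq}$.

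Hoeffding's inequality gives $P_{j_0}\le e^{-8t}$. By (A.2), each repetition removes at most $2e^{-6t}|E|$ points. There are at most $q$ repetitions and $e^t\ge q+1$, so at least half of $E$ always remains and Step 3 stays applicable.

Each drop is at most $2/\kappa\le\sqrt{tq}$. The final degree $j_1$ is thus at least $q/2-5\sqrt{tq}\ge0$. The standard entropy estimate for binomial coefficients yields
$$
P_{j_1}\ge\frac1{q+1}\exp\Big(-\frac{4(q/2-j_1)^2}q\Big)\ge e^{-101t}.
$$
By (A.2), the final dimension is at least $\frac12e^{-101t}|E|$. By (A.4), it is at most $e^{-\kappa\sqrt{tq}/12}|E|\le e^{-108t}|E|$. This is a contradiction. $\square$

### A.2 Proof of Theorem 4.2

Write $X(z)=\frac1m\sum_iz_i\varphi_i(d(z))$, and put
$$
\ell=\lceil r+u\rceil,\qquad\Lambda=\log(em),\qquad T=5C_1\ell\Lambda^2 .
$$
Since $X\le1$, we may assume that $m\ge\ell\Lambda^2$. A *level* is a number $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho m\ge\ell\Lambda^2$. There are at most $\min(m,2\Lambda)$ levels. For each of them, $q=\ell/\rho$ is an integer not exceeding $m$, and we set
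$$
\mathcal B_\rho=\{j/q:\ j=\ell,\dots,q\}\subseteq[\rho,1],\qquad D_\rho=2C_1K\sqrt{\rho\Lambda}.
$$

Let $\xi=(U_i,\tilde z_i)_{i\le m}$ consist of independent uniform variables $U_i\in[0,1]$ and $\tilde z_i\in\{\pm1\}$, independent of $z$. Obtain $z^\beta(\xi)$ from $z$ by replacing $z_i$ with $\tilde z_i$ whenever $U_i\le\beta$. Define
$$
G_{\rho,\beta}(z)=\big\{\xi:\ \|d(z^\beta(\xi))-d(z)\|\le D_\rho\big\}.
$$

**Step 1: resampling has a chance of leaving $d$ nearly unchanged.** Call $z$ *bad at level $\rho$* if $\Pr(G_{\rho,\beta}(z))<e^{-T}$ for all $\beta\in\mathcal B_\rho$. We claim that
$$
\Pr(z\text{ is bad at level }\rho)\le2e^{-3\ell\Lambda}. \tag{A.5}
$$
Let $t=4\ell\Lambda$. If $C_1t>q$, then $D_\rho\ge2$ and no $z$ is bad. So assume $C_1t\le q$.

Give each index $i$ an independent uniform label $\lambda_i\in\{1,\dots,q\}$. For $y\in\{\pm1\}^q$, let $z[y]_i$ equal $z_i$ if $y_{\lambda_i}=1$ and $\tilde z_i$ otherwise. For fixed $z,\tilde z,\lambda$, the map $y\mapsto d(z[y])$ has type $(K,r)$. Call $y$ *isolated* if no $y'$ at Hamming distance in $(\ell,C_1t]$ satisfies $\|d(z[y])-d(z[y'])\|\le D_\rho$.

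At most a fraction $e^{-3\ell\Lambda}$ of the points are isolated. Otherwise, select isolated points greedily with mutual Hamming distances greater than $\ell$. This loses a factor of at most $(q+1)^\ell\le e^{\ell\Lambda}$, so it yields a set of size at least $e^{-t}2^q$. That set contradicts Theorem 4.1.

Exchanging $z_i$ and $\tilde z_i$ within label classes preserves their distribution, so all $y$ are equally likely to be isolated. Hence $\mathbf 1=(1,\dots,1)$, for which $z[\mathbf 1]=z$, is isolated with probability at most $e^{-3\ell\Lambda}$.

If $y'$ has distance $j$ from $\mathbf 1$, then given $z$, the point $z[y']$ is distributed as $z^{j/q}(\xi)$. At most $(q+1)^{C_1t}\le e^T/2$ points $y'$ are relevant. For bad $z$, a union bound shows that $\mathbf 1$ is isolated with conditional probability at least $1/2$. This proves (A.5).

**Step 2: a correlated copy.** Toss independent fair coins $\chi_i\in\{0,1\}$. Let $\xi'_i=\xi_i$ if $\chi_i=1$, and let $\xi_i'$ be a fresh copy otherwise. The vector $\chi$ is independent of $\xi$, and also of $\xi'$. We need the reverse hypercontractive inequality
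$$
\Pr(\xi\in G,\ \xi'\in G')\ge\Pr(G)^2\Pr(G')^2. \tag{A.6}
$$
It follows from $\mathbb E[f(\xi)^2h(\xi')^2]\ge(\mathbb Ef)^2(\mathbb Eh)^2$ for bounded $f,h\ge0$, which we prove for completeness. In one coordinate, normalize the means to 1 and denote the standard deviations by $a$ and $b$. The left side equals
$$
\tfrac12\mathbb E[f^2h^2]+\tfrac12(1+a^2)(1+b^2)\ge\tfrac12(2\mathbb E[fh]-1)+\tfrac12(1+2ab)\ge1,
$$
because $\mathbb E[fh]\ge1-ab$. Integrating one coordinate at a time gives the general case.

**Step 3: comparing adjacent levels.** For $\beta\in\mathcal B_\rho$, define
$$
Y_{\rho,\beta}(z,\xi)=\frac1{\rho m}\sum_{i:\,U_i\le\rho}z_i\Big[\varphi_i(d(z))-\varphi_i\big(d(z^\beta(\xi))\big)\Big].
$$
Fix a level $\rho\le\frac12$, as well as $\beta\in\mathcal B_\rho$ and $\beta'\in\mathcal B_{2\rho}$. Abbreviate $d_0=d(z)$, $d_1=d(z^\beta(\xi))$ and $d_2=d(z^{\beta'}(\xi'))$. Put
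$$
a_i=z_i[\varphi_i(d_0)-\varphi_i(d_1)],\qquad a_i'=z_i[\varphi_i(d_0)-\varphi_i(d_2)],
$$
$$
W=\{i:U_i\le\rho\},\qquad W'=\{i:U'_i\le2\rho\},\qquad I=\{i\in W:\chi_i=1\}\subseteq W\cap W'.
$$
Then $\frac{\rho m}2\big[Y_{2\rho,\beta'}(z,\xi')-Y_{\rho,\beta}(z,\xi)\big]$ equals
$$
\Big(\tfrac14\sum_{W'}a'_i-\sum_Ia'_i\Big)+\sum_Iz_i[\varphi_i(d_1)-\varphi_i(d_2)]+\Big(\sum_Ia_i-\tfrac12\sum_Wa_i\Big).
$$
After suitable conditioning, each of these three terms is a sum of independent centered variables.

- For the first term, condition on $z$, $\tilde z'$, $W'$ and $\{i:U'_i\le\beta'\}$. This fixes the $a'_i$. Each $i\in W'$ belongs to $I=\{i:\chi_i=1,\ U_i'\le\rho\}$ independently with probability $1/4$.
- For the second term, condition on $\xi$, $\xi'$, $\chi$ and the $z_i$ with $i\notin I$. This fixes $d_1$ and $d_2$, since both resample every coordinate in $I$. The signs $z_i$ with $i\in I$ remain independent and uniform.
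- For the third term, condition on $z$ and $\xi$. Each $i\in W$ belongs to $I$ independently with probability $1/2$.

All summands are bounded in modulus by $\|d_0-d_1\|+\|d_0-d_2\|$, and in each case the relevant one of the distances $\|d_0-d_2\|$, $\|d_1-d_2\|$, $\|d_0-d_1\|$ is fixed by the conditioning. By Chernoff's bound, each of $|W|$ and $|W'|$ is at most $4\rho m+5T\le C\rho m$ except with probability $e^{-5T}$. Three applications of Hoeffding's inequality now give, except with probability $5e^{-5T}$,
$$
Y_{2\rho,\beta'}(z,\xi')-Y_{\rho,\beta}(z,\xi)\le C\big(\|d_0-d_1\|+\|d_0-d_2\|\big)\sqrt{\frac T{\rho m}}. \tag{A.7}
$$

At the smallest level $\rho_0$, the bound on $|W|$ gives
$$
Y_{\rho_0,\beta}(z,\xi)\le C\,\|d(z)-d(z^\beta(\xi))\|. \tag{A.8}
$$
At level 1 we have $\mathcal B_1=\{1\}$ and $X-Y_{1,1}=\frac1m\sum_iz_i\varphi_i(d(\tilde z))$. Hoeffding's inequality gives
$$
X(z)\le Y_{1,1}(z,\xi)+C\sqrt{T/m}. \tag{A.9}
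$$
Each of (A.8) and (A.9) fails with probability at most $e^{-5T}$.

**Step 4: summing over the levels.** Over all choices of $\rho,\beta,\beta'$, the failure probabilities in Step 3 add up to at most $7m^3e^{-5T}$. By Markov's inequality, outside a set of $z$ of probability $112m^3e^{-T}$, the conditional probability of any failure is less than $e^{-4T}/16$. Discard that set, and also all $z$ that are bad at some level. By (A.5), the discarded set has probability at most
$$
112m^3e^{-T}+2me^{-3\ell\Lambda}\le e^{-u}.
$$

Fix a remaining $z$. At each level choose $\beta$ with $\Pr(G_{\rho,\beta}(z))\ge e^{-T}$, and let $\mu_\rho$ be a median of $Y_{\rho,\beta}(z,\cdot)$ conditional on this event. Let $G_\rho^-$ and $G_\rho^+$ be the parts of the event on which $Y_{\rho,\beta}\le\mu_\rho$ and $Y_{\rho,\beta}\ge\mu_\rho$, respectively. Each has probability at least $e^{-T}/2$.

By (A.6), the event $\{\xi\in G_\rho^-,\ \xi'\in G_{2\rho}^+\}$ has probability at least $e^{-4T}/16$. It therefore contains an outcome at which (A.7) holds. At that outcome we obtain
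$$
\mu_{2\rho}-\mu_\rho\le CD_\rho\sqrt{\frac T{\rho m}}\le CK\sqrt{\frac{\ell\Lambda^3}m}.
$$
Likewise, (A.8) holds somewhere on $G_{\rho_0}^+$. Since $\rho_0m<2\ell\Lambda^2$, this gives $\mu_{\rho_0}\le CD_{\rho_0}\le CK\sqrt{\ell\Lambda^3/m}$. Finally, (A.9) holds somewhere on $G_1^-$, so $X(z)\le\mu_1+C\sqrt{T/m}$. Adding these inequalities over at most $2\Lambda$ levels yields
$$
X(z)\le CK\sqrt{\ell/m}\;\Lambda^{5/2}.
$$
As $\ell\le2(r+u)$, this is the assertion. $\square$
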